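# On the Finiteness of Critical Points and the Convergence of Majorization Minimization for Nonconvex Penalized Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask whether least squares with the LOG or $\ell_q$ penalty can have nonisolated critical points. The classical convergence theory of majorization minimization (MM) assumes that it cannot, and the Kurdyka–Łojasiewicz theory was brought in to avoid this assumption. We show that the assumption is always true. For every convex piecewise linear-quadratic loss and a class of penalties that includes LOG and all $\ell_q$ with $0<q<1$, the critical set is finite, with no condition on the data. Consequently, bounded MM sequences converge whenever the subproblem errors tend to zero, however slowly. For least squares with the LOG penalty, we bound the number of critical points and the convergence rate by counting regions of a hyperplane arrangement. We also construct a penalty with completely monotone derivative for which finiteness fails.

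## 1 Introduction

Majorization minimization (MM) is a standard way to fit sparse models with concave penalties. Each step replaces the objective by an upper bound that is tight at the current estimate, and then minimizes this bound. Proximal gradient methods, re-weighted $\ell_1$ minimization (Candès et al., 2008) and local linear approximation (LLA; Zou and Li, 2008) are all of this form.

There are two usual ways to prove that the whole sequence converges. The older one assumes that the critical points are isolated (Vaida, 2005), and asks very little of the algorithm. Kang, Zhang and Li (2015) objected that isolation may fail or be hard to check, and used the Kurdyka–Łojasiewicz (KL) inequality instead. In exchange they need a smooth loss, a strongly convex gap between the loss and its surrogate, and exactly solved subproblems.

This leaves a question unasked: for the penalties that they consider, does isolation ever fail? For MCP and SCAD it does, because the penalty can cancel the curvature of the loss on an interval. For LOG and $\ell_q$ the answer is not apparent. The objective can have exponentially many saddle points, some of them degenerate, and an indefinite quadratic plus LOG can have a curve of critical points.

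We show that convexity of the loss excludes such curves. The reason is found in the complex solutions of the critical equations. Convexity keeps the fitted values bounded on all of them, and a Liouville argument then leaves only finitely many possibilities. Our contributions are as follows.

- We prove that the critical set is finite for every data set (Theorem 11). The result covers the least squares, Huber, quantile and hinge losses, with arbitrary polyhedral constraints. The penalty may be LOG, $\ell_q$ for any real $q\in(0,1)$, or any increasing strictly concave function with rational derivative.
- We deduce the convergence of bounded MM sequences under arbitrary vanishing errors, without strong convexity (Theorem 12). The KL property alone does not imply this (Proposition 18).
- For least squares with LOG in $p$ variables, we give upper and lower bounds on the largest number of critical points for each design. For independent columns these are $5^p$ and $3^p$ (Theorem 14). We also obtain an explicit KL exponent at every critical point (Theorem 15).

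### 1.1 Related Work and Organization

Finiteness or isolation of the critical points is a hypothesis in Vaida (2005) and Schifano et al. (2010). For semialgebraic objectives it holds after a generic linear perturbation (Drusvyatskiy et al., 2016), which says nothing about a given data set. For $\ell_q$-penalized least squares, Hu et al. (2021, Corollaries 3.3 and 3.4), completing an argument of Chen et al. (2010), proved that the *local minimizers* are finite in number and isolated. Their proof shows that the Hessian on the support is positive definite, so it does not apply to saddle points.

The statement closest to ours is in Woodworth and Chartrand (2016), who assert that the stationary points of their iterative shrinkage method cannot form a continuum. A change of variables turns the derivative of their penalty into a pure power. They argue by a local Taylor expansion of one stationarity equation. As far as we can see, this uses only that the third derivative of the penalty does not vanish, and Proposition 18 shows that this is not sufficient. Remark 17 proves their assertion by our method.

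KL analyses of inexact methods use relative or summable errors (Attouch et al., 2013; Frankel et al., 2015). The KL exponent is $1/2$ for least squares with MCP or SCAD (Li and Pong, 2018), and with $\ell_q$ at nondegenerate critical points (Li et al., 2023).

Ax's transcendence theorem has recently given finiteness of the critical points of Gaussian mixtures; see Améndola and Rodriguez (2026) and Okuno (2026), who credits the idea to Wang. That method exploits exponentials in the critical equations. For least squares with LOG the equations are polynomial, so a different mechanism is needed. We use Ax's theorem only to handle irrational exponents. Our region count uses the classical argument that certain logarithmic barrier equations have only real solutions (Varchenko, 1995; Aomoto and Forrester, 2000; De Loera et al., 2012). The LOG penalty corresponds to a barrier with the opposite sign.

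Section 2 collects the tools, Section 3 states the problem, and Section 4 describes the algorithms. Section 5 contains the main results, and Section 6 extends them to composite penalties. Section 7 gives counterexamples and Section 8 concludes. The proofs are in the appendix.

## 2 Preliminaries

We write $\hat\partial F$ and $\partial F$ for the Fréchet and limiting subdifferentials (Rockafellar and Wets, 1998). The symbol $\circ$ denotes the coordinatewise product, and $\exp$ acts coordinatewise.

**Definition 1.** A point $w^*$ is *critical* if $0\in\partial F(w^*)$. The set of critical points is $\operatorname{crit}F$. The function $F$ has *KL exponent* $\theta$ at $w^*$ if, for some $c>0$,
$$\operatorname{dist}(0,\partial F(w))\ge c\,(F(w)-F(w^*))^\theta$$
for all $w$ near $w^*$ with $F(w)-F(w^*)$ positive and small.

**Definition 2.** A proper function $f:\mathbb R^p\to(-\infty,+\infty]$ is *piecewise linear-quadratic* if $\operatorname{dom}f$ is a finite union of closed polyhedra, on each of which $f$ is a polynomial of degree at most two.

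Such a function has a closed domain and is continuous on it.

### 2.1 Exponential equations

The following two results are not needed for LOG or for rational $q$.

**Theorem 3 (Ax, 1971).** Let $\varphi_1,\dots,\varphi_k$, with $k\ge1$, be complex power series in finitely many variables that have zero constant terms and are linearly independent over $\mathbb Q$. Then the field $\mathbb C(\varphi_1,\dots,\varphi_k,e^{\varphi_1},\dots,e^{\varphi_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.

For $Y\subset(\mathbb C^\times)^N$ and an integer matrix $M$ with rows $m_1,\dots,m_k$, let $Y^M$ be the Zariski closure of the image of $Y$ under the monomial map $x\mapsto(x^{m_1},\dots,x^{m_k})$.

**Theorem 4 (Gallinaro, 2023).** Let $L\subset\mathbb C^N$ be a linear subspace and $Y\subset(\mathbb C^\times)^N$ an irreducible algebraic subvariety. Suppose that $L\times Y$ is

- (i) *free*: $L$ lies in no proper subspace defined over $\mathbb Q$, and no monomial $x^m$ with $0\ne m\in\mathbb Z^N$ is constant on $Y$;
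- (ii) *rotund*: $\dim ML+\dim Y^M\ge k$ for every integer $k\times N$ matrix $M$ of rank $k$.

Then $Y\cap\exp L\neq\varnothing$.

## 3 Problem and Assumptions

We study the problem
$$\min_{w\in\mathbb R^p}\ \Big\{F(w)=f(w)+r(w)\Big\},\qquad r(w)=\sum_{i=1}^p\zeta_i(|w_i|).\tag{1}$$

**Assumption 5.** The loss $f$ is convex and piecewise linear-quadratic.

The main example is $f(w)=\frac12\|Xw-y\|^2$, for any $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$. The Huber, quantile, hinge and squared hinge losses also qualify. One may add a ridge term or the indicator of a nonempty polyhedron.

**Assumption 6.** Each $\zeta_i$ is continuous, increasing and strictly concave on $[0,\infty)$, and real analytic on $(0,\infty)$. Its derivative is of one of two types.

- (i) *Algebraic type*: $P_i(t,\zeta_i'(t))=0$ for a polynomial $P_i(t,s)$ in which the monomial $t^{\deg_tP_i}s^{\deg_sP_i}$ has a nonzero coefficient.
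- (ii) *Power type*: $\zeta_i'(t)=c_i(t+a_i)^{-\beta_i}$ for real numbers $c_i,\beta_i>0$ and $a_i\ge0$.

A rational derivative $N(t)/D(t)$ is always of algebraic type. Indeed, it is positive and decreasing, so $\deg N\le\deg D$, and we can take $P=D(t)s-N(t)$. A power with rational $\beta_i$ is also of algebraic type.

**Table 1.** Penalties that satisfy Assumption 6, where $\lambda,\alpha>0$ and $0<q<1$.

| Function | $\zeta(t)$ | Type |
|---|---|---|
| LOG | $\lambda\log(1+\alpha t)$ | both |
| $\ell_q$ | $\lambda t^q$ | power |
| Shifted $\ell_q$ | $\lambda(1+\alpha t)^q$ | power |
| Geman (transformed $\ell_1$) | $\lambda t/(1+\alpha t)$ | both |
| Arctangent | $\lambda\arctan(\alpha t)$ | algebraic |

## 4 Majorization Minimization Algorithms

We impose only qualitative conditions on the surrogate.

**Assumption 7.** The surrogate $Q(w|v)$ is continuous on $\operatorname{dom}f\times\operatorname{dom}f$, and the following hold for every $v\in\operatorname{dom}f$.

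- (i) $Q(w|v)\ge F(w)$, with equality at $w=v$, and $Q(w|v)-F(w)=o(\|w-v\|)$ as $w\to v$.
- (ii) If $v$ and $w$ both minimize $Q(\cdot|v)$ and $Q(w|v)=F(w)$, then $w=v$.

Given $w^{(0)}\in\operatorname{dom}f$ and tolerances $\varepsilon_k\ge0$, the inexact MM algorithm chooses any $w^{(k+1)}\in\operatorname{dom}f$ such that
$$Q(w^{(k+1)}|w^{(k)})\le\inf_{w\in\operatorname{dom}f}Q(w|w^{(k)})+\varepsilon_k.\tag{2}$$

The usual surrogates fit this scheme. If $\nabla f$ is $L_f$-Lipschitz and $\mu\ge L_f$, the loss has the majorant
$$Q_f(w|v)=f(v)+\langle\nabla f(v),w-v\rangle+\tfrac\mu2\|w-v\|^2.\tag{3}$$
If every $\zeta_i'(0)$ is finite, the penalty has the majorant
$$Q_r(w|v)=\sum_i\big[\zeta_i(|v_i|)+\zeta_i'(|v_i|)(|w_i|-|v_i|)\big].\tag{4}$$
Kang et al. (2015) use $Q_f+r$ and $Q_f+Q_r$. LLA uses $f+Q_r$, where $f$ may be nonsmooth.

All three satisfy (i). The first satisfies (ii) when $\mu>L_f$, since it then exceeds $F$ away from $v$. For the other two, $Q(w|v)=F(w)$ forces $|w_i|=|v_i|$ for all $i$, by strict concavity. If $w_i=-v_i\neq0$ for some $i$, the midpoint of $v$ and $w$ would have a smaller surrogate value. Hence (ii) holds for them as well.

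## 5 Finiteness and Convergence Analysis

Call an affine subspace $\Lambda\subset\mathbb R^m\times\mathbb R^m$ *dissipative* if
$$\langle t-t',s-s'\rangle\le0\qquad\text{for all }(t,s),(t',s')\in\Lambda.$$
Its complex affine span is denoted by $\Lambda_{\mathbb C}$. For example, the positive critical points of penalized least squares are found by intersecting the dissipative subspace $\{s=X^T(y-Xt)\}$ with the curves $s_i=\zeta_i'(t_i)$.

**Lemma 8.** If $\Lambda$ is dissipative, there are an affine map $Z$ on $\mathbb C^{2m}$ and a constant $C$ such that

- (i) $\|Z(t,s)-Z(t',s')\|^2=-\langle t-t',s-s'\rangle$ for all $(t,s),(t',s')\in\Lambda$;
- (ii) $\|Z(t,s)\|\le C\big(1+\max_i\min\{|t_i|,|s_i|\}\big)$ for all $(t,s)\in\Lambda_{\mathbb C}$.

In the example, $Z$ can be taken to be the fitted vector $Xt$. The proof borrows the uniqueness argument for monotone linear complementarity problems (Cottle et al., 1992). Assumption 6 ensures that $t_i$ and $s_i$ are never both large, even at complex points. So $Z$ is bounded there, and we can apply a Liouville theorem.

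**Lemma 9.** Let $L\subset\mathbb C^N$ be a linear subspace, let $x^0\in(\mathbb C^\times)^N$, and let $\ell:(-1,1)\to L$ be real analytic with $\ell(0)=0$. Let $W$ be the Zariski closure in $(\mathbb C^\times)^N$ of the arc $x^0\circ\exp\ell(\tau)$. Then any polynomial that is bounded on $W\cap(x^0\circ\exp L)$ is constant on $W$.

**Lemma 10 (Main Lemma).** Let $\Lambda$ be dissipative, and let $\zeta_1,\dots,\zeta_m$ satisfy Assumption 6. Put $g(t)=(\zeta_1'(t_1),\dots,\zeta_m'(t_m))$. Then $(t,g(t))\in\Lambda$ for only finitely many $t\in(0,\infty)^m$.

Applying the Main Lemma to each sign pattern and each piece of the loss answers our question.

**Theorem 11 (Finiteness).** Suppose Assumptions 5 and 6 hold. Then $\operatorname{crit}F$ is finite. If $F$ is locally Lipschitz, its set of Clarke critical points is also finite.

There is no condition on the rank of $X$, on the sample size or on the tuning parameters. It follows that any bounded sequence whose steps tend to zero and whose cluster points are critical must converge. For MM we obtain the following result.

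**Theorem 12 (Global Convergence).** Suppose Assumptions 5, 6 and 7 hold and $\varepsilon_k\to0$. Then every bounded sequence generated by (2) converges to a critical point of $F$.

Boundedness is automatic if $F$ is coercive and $\sum_k\varepsilon_k<\infty$.

We now make these results quantitative for
$$F(w)=\tfrac12\|Xw-y\|^2+\lambda\sum_{i=1}^p\log(1+\alpha|w_i|),\tag{5}$$
where the columns $X_1,\dots,X_p$ are nonzero. For $S\subset\{1,\dots,p\}$, let $R_S$ be the number of regions into which the hyperplanes $X_i^\perp$, $i\in S$, divide $\mathbb R^n$. Write $R$ for $R_{\{1,\dots,p\}}$. We have $R_S\le2^{|S|}$, with equality for independent columns. Moreover (Cover, 1965),
$$2\le R\le2\sum_{j=0}^{n-1}\binom{p-1}{j}.$$

**Lemma 13.** For every $\lambda>0$ and every $b\in\mathbb C^n$, the equation
$$\Phi_S(\rho):=\rho+\lambda\sum_{i\in S}\frac{X_i}{X_i^T\rho}=b$$
has exactly $R_S$ complex solutions, counted with multiplicity.

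The essential point is that there are no exceptional values of $b$.

**Theorem 14 (Number of Critical Points).** Let $F$ be given by (5).

- (i) For all $y$, $\lambda$ and $\alpha$, at most $R_S$ critical points share a given sign pattern with support $S$. In total,
$$|\operatorname{crit}F|\le\sum_SR_S^2\le5^p.$$
- (ii) For every $X$, let $y$ lie outside a certain finite union of proper subspaces. If $\lambda$ is small enough and then $\alpha$ is large enough, exactly $R_S$ critical points have support $S$, for every $S$. In total there are $\sum_SR_S$, which is $3^p$ for independent columns.

When $X=I$, each nonzero $w_i$ at a critical point has the sign of $y_i$. Part (ii) then shows that the bound for a single sign pattern is attained.

**Theorem 15 (Convergence Rate).** Let $F$ be given by (5) and let $w^*$ be any critical point. Then, for some $c>0$ and all $w$ near $w^*$,
$$\operatorname{dist}(0,\partial F(w))\ge c\,\|w-w^*\|^{R},$$
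and $F$ has KL exponent $R/(R+1)$ at $w^*$. Consequently, exact MM with surrogate $Q_f+r$ or $Q_f+Q_r$ and $\mu>\|X\|^2$ approaches its limit $w^*$ at the rate
$$\|w^{(k)}-w^*\|=O\big(k^{-1/(R-1)}\big).$$

For problem (5), this supplies the exponent that is left unspecified in the rate theorem of Kang et al. (2015). It depends only on the design, and $R$ is polynomial in $p$ for fixed $n$.

## 6 Extension to Composite Penalties

Nonconvex total variation and fused penalties act on linear combinations of the coefficients. For $D\in\mathbb R^{m\times p}$ and $b\in\mathbb R^m$, consider
$$F(w)=f(w)+\sum_{i=1}^m\zeta_i\big(|(Dw-b)_i|\big).\tag{6}$$

**Theorem 16.** Suppose Assumptions 5 and 6 hold. Then $Dw$ takes only finitely many values on the critical set of (6). If $f(w)=\frac12\|Xw-y\|^2$ and $\ker X\cap\ker D=\{0\}$, the critical set itself is finite. When $F$ is locally Lipschitz, both statements also hold for Clarke critical points.

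The Main Lemma also applies to penalties that are defined through a shrinkage rule.

**Remark 17.** The rule $x\mapsto\max\{x-cx^{-\beta},0\}$ of Woodworth and Chartrand (2016), with $c,\beta>0$, is the proximal map of a penalty whose derivative $s=\zeta'(t)$ satisfies $s=c(t+s)^{-\beta}$. Consider least squares with $\|X\|\le1$, and fix a sign pattern. On the affine space given by the stationarity equations, differences satisfy $\Delta s=-G\Delta t$ with $0\preceq G\preceq I$. Hence
$$\langle\Delta t+\Delta s,\Delta s\rangle=-\Delta t^T(G-G^2)\Delta t\le0.$$
Lemma 10, applied in the coordinates $(t+s,s)$, shows that there are finitely many stationary points.

## 7 Counterexamples

We now test the hypotheses. Put $\pi=(1+w_1)(1+w_2)$ on the positive quadrant, where the LOG penalty with $\lambda=\alpha=1$ equals $\log\pi$. The indefinite quadratic loss $-\pi/4$ makes every point of the curve $\pi=4$ critical. So does the convex rational loss $4/\pi$. Thus neither half of Assumption 5 can simply be dropped.

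For MCP, $\zeta'(t)=\lambda-t/\gamma$ on $(0,\lambda\gamma)$. With $n=p=1$, $X=\gamma^{-1/2}$ and $y=\lambda\gamma^{1/2}$, this whole interval is critical. SCAD behaves in the same way on its quadratic piece.

One might expect finiteness for any sufficiently regular penalty without quadratic pieces. Recall that a smooth function $g$ is *completely monotone* if $(-1)^jg^{(j)}\ge0$ for all $j\ge0$. The derivatives of LOG and $\ell_q$ have this property, but it does not explain Theorem 11.

**Proposition 18.** There is a strictly concave, unbounded penalty $\zeta$, analytic on $[0,\infty)$, whose derivative is algebraic, Lipschitz and completely monotone, and there is a least squares loss with $n=3$ and $p=4$, such that the following hold.

- (i) $\operatorname{crit}F$ contains a closed curve.
- (ii) For the surrogates $f+Q_r$ and $Q_f+Q_r$, scheme (2) admits a bounded nonconvergent sequence with $\varepsilon_k=O(k^{-2})$.

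This objective is coercive, continuous and subanalytic, so it has the KL property. The only part of our assumptions that fails is the monomial condition in Assumption 6(i). The algebraic curve that contains the graph of $\zeta'$ has a second branch, with an asymptote of slope $-2$.

## 8 Conclusions

We have shown that the isolation hypothesis of classical MM theory holds for all data when a convex piecewise linear-quadratic loss is combined with LOG, $\ell_q$ or a related penalty. This gives convergence under errors that the KL property alone cannot handle. For least squares with LOG, the regions of a hyperplane arrangement control both the number of critical points and the rate. We have not closed the gap between $\sum_SR_S$ and $\sum_SR_S^2$, and we do not claim that the exponent in Theorem 15 is optimal.

## Appendix A. Proofs

### A.1 The proof of Lemma 8

Write $\Lambda=x^0+\Lambda_0$, where $\Lambda_0$ is a linear subspace. The quadratic form $-\langle t,s\rangle$ is positive semidefinite on $\Lambda_0$. It therefore equals $\|Z_0(t,s)\|^2$ there, for some real matrix $Z_0$. The map $Z(x)=Z_0(x-x^0)$ satisfies (i).

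For $B\subset\{1,\dots,m\}$, let $\pi_B(t,s)=(t_B,s_{B^c})$. If $(t,s)\in\Lambda_0$ and $\pi_B(t,s)=0$, then $\langle t,s\rangle=0$, and so $Z_0(t,s)=0$. Hence $Z_0=A_B\pi_B$ on $\Lambda_0$ for some matrix $A_B$. By complex linearity,
$$Z(x)=A_B\,\pi_B(x-x^0)\qquad\text{for all }x\in\Lambda_{\mathbb C}\text{ and all }B.$$
Given $x=(t,s)$, choose $B=\{i:|t_i|\le|s_i|\}$. Since there are finitely many matrices $A_B$, this proves (ii). ∎

### A.2 The proof of Lemma 9

Rescale the coordinates so that $x^0=(1,\dots,1)$. We may assume that $\ell\not\equiv0$. Let $V$ be the smallest complex subspace defined over $\mathbb Q$ that contains the image of $\ell$. Then $\exp V$ is a subtorus containing $W$. A basis of the lattice $V\cap\mathbb Z^N$ identifies $V$ with $\mathbb C^d$ and $\exp V$ with $(\mathbb C^\times)^d$.

We work in these coordinates and replace $L$ by $L\cap V$. The functions $\ell_1,\dots,\ell_d$ are now linearly independent over $\mathbb Q$, and the given polynomial becomes a Laurent polynomial $h$. The variety $W$ is irreducible, because the analytic functions on an interval form an integral domain.

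Suppose that $|h|\le K$ on $W\cap\exp L$ but that $h$ is not constant on $W$. Put
$$W'=W\times W,\qquad L'=L\times L,\qquad H(x,x')=h(x)+h(x').$$
We will apply Theorem 4 to a level set of $H$. Let $U$ be the set of smooth points of $W$ at which $dh\ne0$ on the tangent space. It is a nonempty Zariski open subset of $W$, and hence connected.

*Step 1.* Let $M$ be an integer $k\times2d$ matrix of rank $k\ge1$. The $k$ components of $\varphi(\tau,\tau')=M(\ell(\tau),\ell(\tau'))$ vanish at the origin and are linearly independent over $\mathbb Q$. The pair $(\varphi,\exp\varphi)$ takes its values in $ML'\times W'^M$. Theorem 3 gives
$$\dim ML'+\dim W'^M\ge k+1.\tag{7}$$

*Step 2.* For $0\ne(m,m')\in\mathbb Z^{2d}$, let $\omega=d\log x^m+d\log x'^{m'}$. We claim that $\omega\wedge dH$ does not vanish identically on $U\times U$.

Otherwise $\omega=\kappa\,dH$ for a function $\kappa$, that is,
$$d\log x^m=\kappa\,dh(x),\qquad d\log x'^{m'}=\kappa\,dh(x').$$
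By the first equation $\kappa$ depends only on $x$, and by the second only on $x'$. So $\kappa$ is constant.

If $\kappa=0$, both monomials are constant on $W$. Then $\langle m,\ell\rangle\equiv\langle m',\ell\rangle\equiv0$, which forces $m=m'=0$. If $\kappa\neq0$, then $x^m=Ce^{\kappa h}$ on $U$ with $C\ne0$. But $x^m$ and $h$ have proportional differentials, so they are algebraically dependent on $W$. This is impossible, since $h(U)$ is open and the exponential function is not algebraic. The claim follows.

*Step 3.* A nonconstant regular function on an irreducible complex variety is unbounded. So $\{|H|>2K\}$ is a nonempty Euclidean open subset of $W'$. By Baire's theorem it is not covered by countably many proper subvarieties. It therefore contains a point $z\in U\times U$ at which every monomial map on $W'$ has its generic rank and every form $\omega\wedge dH$ of Step 2 is nonzero.

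Let $Y$ be the irreducible component through $z$ of $W'\cap\{H=H(z)\}$. It is smooth at $z$, with tangent space $\ker dH$. Thus $\dim Y^M\ge\dim W'^M-1$ for every $M$, and (7) shows that $L'\times Y$ is rotund.

No nontrivial monomial is constant on $Y$, by the choice of $z$. The space $L'$ lies in no proper rational subspace, since it contains all the points $(\ell(\tau),\ell(\tau'))$. So $L'\times Y$ is free.

Theorem 4 now gives a point $(x,x')\in Y\cap\exp L'$. Then $|H(z)|=|h(x)+h(x')|\le2K$, which is a contradiction. ∎

### A.3 The proof of Lemma 10

Let $\mathcal T$ be the set of points $(t,g(t))$ in $\Lambda$, and take $Z$ from Lemma 8. Each $\zeta_i'$ is strictly decreasing, so $\langle t-t',g(t)-g(t')\rangle<0$ whenever $t\ne t'$. By Lemma 8(i), $Z$ is injective on $\mathcal T$.

Let $i$ be of algebraic type. When $|t_i|$ and $|s_i|$ are both large, the distinguished monomial of $P_i$ dominates the sum of all the others. Hence there is a constant $K$ such that, for complex $t_i$ and $s_i$,
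$$P_i(t_i,s_i)=0\quad\Longrightarrow\quad\min\{|t_i|,|s_i|\}\le K.\tag{8}$$

Suppose first that all indices are of algebraic type. By (8) and Lemma 8(ii), $Z$ is bounded on the complex algebraic set
$$\Lambda_{\mathbb C}\cap\{P_i(t_i,s_i)=0\text{ for all }i\}.$$
By Chevalley's theorem, the image of this set under each coordinate of $Z$ is finite or cofinite in $\mathbb C$. Being bounded, it is finite. So $Z(\mathcal T)$ is finite, and hence so is $\mathcal T$.

In the general case, $\mathcal T$ is definable in the real exponential field. If it is infinite, analytic cell decomposition (van den Dries and Miller, 1994) gives a nonconstant analytic arc $x(\tau)$ in $\mathcal T$, for $-1<\tau<1$.

Let $J$ be the set of indices of power type. Translate $t_i$ by $a_i$ for each $i\in J$, so that $s_i=c_it_i^{-\beta_i}$ on the arc. This changes only the constant in Lemma 8(ii). All coordinates of the arc are positive, and $\ell(\tau)=\log x(\tau)-\log x(0)$ lies in
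$$L=\{(\mu,\nu)\in\mathbb C^{2m}:\ \nu_i=-\beta_i\mu_i\text{ for }i\in J\}.$$

Let $W$ be the Zariski closure of the arc in $(\mathbb C^\times)^{2m}$, and let $(t,s)\in W\cap(x(0)\circ\exp L)$. This point lies in $\Lambda_{\mathbb C}$, and $P_i(t_i,s_i)=0$ for $i\notin J$. For $i\in J$ we have $|s_i|=c_i|t_i|^{-\beta_i}$, because $\beta_i$ is real. So $\min\{|t_i|,|s_i|\}\le\max\{1,c_i\}$.

By (8) and Lemma 8(ii), $Z$ is bounded on $W\cap(x(0)\circ\exp L)$. By Lemma 9 it is constant on the arc. This contradicts its injectivity on $\mathcal T$. ∎

### A.4 The proof of Theorems 11 and 16

We treat (6). Theorem 11 is the case $D=I$, $b=0$.

Consider the hyperplanes that define the polyhedra of Definition 2, together with the hyperplanes $(Dw-b)_i=0$. They partition $\operatorname{dom}f$ into finitely many relatively open convex cells. Fix a cell $\mathcal C$, with direction space $T$. On $\mathcal C$, the loss equals a quadratic $q$ whose Hessian is positive semidefinite on $T$, and the signs $\sigma_i$ of $(Dw-b)_i$ are constant. Put
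$$I=\{i:\sigma_i\ne0\},\qquad t_i(w)=\sigma_i(Dw-b)_i\quad(i\in I).$$

We first show that, for $w\in\mathcal C$, $v\in\partial F(w)$ and $e\in T$,
$$\langle v,e\rangle=\langle\nabla q(w),e\rangle+\sum_{i\in I}\zeta_i'(t_i(w))\,\sigma_i(De)_i.\tag{9}$$
This is an instance of the projection formula of Bolte et al. (2007), and we verify it directly.

Take $w^k\to w$ and $v^k\in\hat\partial F(w^k)$ with $v^k\to v$. Passing to a subsequence, we may assume that all $w^k$ lie in one cell $\mathcal C'$. Its closure contains $\mathcal C$. So its direction space contains $T$, and its quadratic $q'$ agrees with $q$ on $\mathcal C$.

For small $|\tau|$ the point $w^k+\tau e$ stays in $\mathcal C'$, and the penalty terms with $i\notin I$ do not depend on $\tau$. Thus $F(w^k+\tau e)$ is differentiable at $\tau=0$, and its derivative must be $\langle v^k,e\rangle$. This gives (9) with $w^k,v^k,q'$ in place of $w,v,q$, and letting $k\to\infty$ proves (9). The identity is preserved by convex combinations of $v$, so it also holds for Clarke subgradients when $F$ is locally Lipschitz.

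Now let $\Lambda$ be the set of pairs $(t(w),s)$, with $w\in\operatorname{aff}\mathcal C$ and $s\in\mathbb R^I$, such that
$$\langle\nabla q(w),e\rangle+\sum_{i\in I}s_i\sigma_i(De)_i=0\qquad\text{for all }e\in T.$$
This set is empty or affine. Subtracting the equations of two such pairs and taking $e=w-w'$ gives
$$\langle t-t',s-s'\rangle=-\langle\nabla q(w)-\nabla q(w'),w-w'\rangle\le0.\tag{10}$$
So $\Lambda$ is dissipative.

By (9), each critical point $w\in\mathcal C$ satisfies $(t(w),g(t(w)))\in\Lambda$. Lemma 10 leaves finitely many values for $t(w)$, and hence for $Dw$. (If $I$ is empty, then $Dw=b$.)

Finally, suppose that $f$ is the least squares loss. If two critical points in $\mathcal C$ have $Dw=Dw'$, then (10) gives $X(w-w')=0$. So $w=w'$ when $\ker X\cap\ker D=\{0\}$. ∎

### A.5 The proof of Theorem 12

Define $\Delta(v)=F(v)-\inf_wQ(w|v)\ge0$. This is a supremum of continuous functions, so it is lower semicontinuous. If $\Delta(v)=0$, then Assumption 7(i) gives $F(w)\ge F(v)-o(\|w-v\|)$, so $v$ is critical. Writing $F_k=F(w^{(k)})$, we obtain from (2)
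$$F_{k+1}\le F_k-\Delta(w^{(k)})+\varepsilon_k.\tag{11}$$

We show that $F_k$ converges, by the non-escape argument familiar from stochastic approximation (see Davis et al., 2020). Suppose not. By Theorem 11, there is an interval $[a,b]$ that contains no critical value and satisfies
$$\liminf F_k<a<b<\limsup F_k.$$
Let $\mathcal K$ be the closure of the set of iterates. On the compact set $\mathcal K\cap F^{-1}([a,b])$ we have $\Delta\ge\delta$ for some $\delta>0$. Once $\varepsilon_k<\min\{\delta,b-a\}$, inequality (11) shows that $F_k\le b$ implies $F_{k+1}\le b$. Since $F_k<a$ infinitely often, this contradicts $\limsup F_k>b$.

Hence $F_k$ converges, and (11) gives $\Delta(w^{(k)})\to0$. Every cluster point $v$ therefore has $\Delta(v)=0$ and is critical.

Let $(v,w)$ be a cluster point of the pairs $(w^{(k)},w^{(k+1)})$. By (2) and continuity,
$$Q(w|v)\le F(v)=F(w)\le Q(w|v).$$
Also $F(v)=\min Q(\cdot|v)$, so Assumption 7(ii) gives $w=v$. Thus $w^{(k+1)}-w^{(k)}\to0$, and the cluster set is connected. It is finite by Theorem 11, so it is a single point. ∎

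### A.6 The proof of Lemma 13

Let $\Omega=\{\rho\in\mathbb C^n:X_i^T\rho\ne0\text{ for }i\in S\}$. We first show that $\Phi_S:\Omega\to\mathbb C^n$ is proper. Put $\xi_i=X_i^T\rho$ and $u_i=\lambda/\xi_i$, so that
$$\Phi_S(\rho)=\rho+X_Su,\qquad\min\{|u_i|,|\xi_i|\}\le\sqrt\lambda.$$

For $B\subset S$, consider the linear map $(\rho,u)\mapsto(\rho+X_Su,\ u_B,\ X_{S\setminus B}^T\rho)$. On its kernel,
$$\|\rho\|^2=-\sum_{i\in S}\overline{X_i^T\rho}\;u_i=0.$$
So $\rho$ is a linear function of the image. Choosing $B=\{i:|u_i|\le\sqrt\lambda\}$ gives $\|\rho\|\le C(1+\|\Phi_S(\rho)\|)$ on $\Omega$.

Next suppose that $\rho^k\to\rho^*\notin\Omega$ while $\Phi_S(\rho^k)$ stays bounded. Let $B=\{i\in S:X_i^T\rho^*=0\}$, and let $\Pi$ be the real orthogonal projector onto $\operatorname{span}\{X_i:i\in B\}$. Then $\Pi\rho^k\to0$, and $(\Pi\rho^k)^TX_i=X_i^T\rho^k$ for $i\in B$. Therefore
$$(\Pi\rho^k)^T\Phi_S(\rho^k)=\lambda|B|+o(1).$$
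The left side tends to zero, which is a contradiction. So $\Phi_S$ is proper.

A proper holomorphic map from a domain in $\mathbb C^n$ to $\mathbb C^n$ has finite fibers, and their cardinality, counted with multiplicity, is constant (Chirka, 1989). It remains to count the fiber over $0$.

With $\rho=\sqrt{-1}\,z$, the equation $\Phi_S(\rho)=0$ becomes $z=\lambda\sum_iX_i/(X_i^Tz)$. Taking imaginary parts and pairing with $\operatorname{Im}z$ gives
$$\|\operatorname{Im}z\|^2=-\lambda\sum_{i\in S}\frac{(X_i^T\operatorname{Im}z)^2}{|X_i^Tz|^2}.$$
So $z$ is real. The solutions are thus the critical points of $\frac12\|z\|^2-\lambda\sum_{i\in S}\log|X_i^Tz|$. On each of the $R_S$ regions, this function has a positive definite Hessian and tends to $+\infty$ at the boundary and at infinity. Each region therefore contains exactly one solution, and that solution is simple. ∎

### A.7 The proof of Theorem 14

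Put $a=1/\alpha$. For $w$ with support $S$ and signs $\sigma\in\{\pm1\}^S$, let $u=w_S+a\sigma$ and $\rho=y-Xw$. Then $w$ is critical exactly when
$$X_i^T\rho=\lambda/u_i\quad(i\in S),\qquad|X_j^T\rho|\le\lambda/a\quad(j\notin S).$$
Such critical points correspond bijectively to the real solutions of
$$\Phi_S(\rho)=y+aX_S\sigma\tag{12}$$
that satisfy
$$0<\sigma_iX_i^T\rho<\lambda/a\quad(i\in S),\qquad|X_j^T\rho|\le\lambda/a\quad(j\notin S).\tag{13}$$

**(i)** By Lemma 13, equation (12) has at most $R_S$ solutions. By (13), $\sigma$ must be the sign vector of one of the $R_S$ regions. So the total is at most $\sum_SR_S^2\le\sum_S4^{|S|}=5^p$.

**(ii)** Let $y$ avoid all the subspaces $E^\perp+E'$, where $E'\subsetneq E$ are spanned by sets of columns. Fix $S$. We first construct $R_S$ real solutions of $\Phi_S(\rho)=y$ for small $\lambda>0$.

Take a region, with sign vector $\kappa$, and let $\rho_0$ be the projection of $y$ onto its closure. Put
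$$B=\{i\in S:X_i^T\rho_0=0\},\qquad E=\operatorname{span}\{X_i:i\in B\}.$$
Then $\rho_0\in E^\perp$, and $y-\rho_0$ lies in the cone generated by the vectors $-\kappa_iX_i$, $i\in B$. By the choice of $y$, it lies in no proper face of this cone. Hence $y-\rho_0=-\sum_{i\in B}c_i\kappa_iX_i$ with all $c_i>0$.

On the nonempty cone $\{\eta\in E:\kappa_iX_i^T\eta<0\text{ for }i\in B\}$, the function
$$\sum_{i\in B}\big(\log|X_i^T\eta|-c_i|X_i^T\eta|\big)$$
tends to $-\infty$ at the boundary and at infinity. Its maximizer $\eta_0$ satisfies $\sum_{i\in B}X_i/(X_i^T\eta_0)=y-\rho_0$. (If $B$ is empty, take $\eta_0=0$.)

Substitute $\rho=\rho'+\lambda\eta$, with $\rho'\in E^\perp$ and $\eta\in E$. The equation $\Phi_S(\rho)=y$ becomes
$$\rho'+\lambda\eta+\sum_{i\in B}\frac{X_i}{X_i^T\eta}+\lambda\sum_{i\in S\setminus B}\frac{X_i}{X_i^T(\rho'+\lambda\eta)}=y.$$
At $\lambda=0$ it is solved by $(\rho_0,\eta_0)$. The Jacobian in $(\rho',\eta)$ at that point is the identity on $E^\perp$ and is negative definite on $E$. The implicit function theorem gives a real solution for all small $\lambda>0$.

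The pair $(\rho_0,\eta_0)$ determines the region, because $\kappa_i=\operatorname{sgn}X_i^T\rho_0$ for $i\notin B$ and $\kappa_i=-\operatorname{sgn}X_i^T\eta_0$ for $i\in B$. So different regions give different solutions for small $\lambda$. By Lemma 13, these $R_S$ solutions are all the solutions, and each is simple.

Fix a $\lambda$ that is small enough for every $S$. For small $a$ and each $\sigma$, equation (12) then has exactly $R_S$ solutions, which are real and close to those just constructed. The upper bounds in (13) hold for small $a$. The sign condition in (13) holds exactly when $\sigma$ is the sign vector of the unperturbed solution. Each unperturbed solution therefore gives exactly one critical point with support $S$. ∎

### A.8 The proof of Theorem 15

It suffices to prove both inequalities on each set of points with a fixed support $S$ and fixed signs $\sigma$ whose closure contains $w^*$. In the variable $u=w_S+a\sigma$, with $a=1/\alpha$, the objective on this set is
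$$G(u)=\tfrac12\|X_Su-y-aX_S\sigma\|^2+\lambda\sum_{i\in S}\log(\alpha\sigma_iu_i).$$
This function is analytic near $u^*=w_S^*+a\sigma$, and
$$G(u^*)=F(w^*),\qquad\|u-u^*\|=\|w-w^*\|,\qquad\operatorname{dist}(0,\partial F(w))\ge\|\nabla G(u)\|.$$
If $\nabla G(u^*)\ne0$, both inequalities are immediate.

Otherwise, consider the system
$$\rho+X_Su=y+aX_S\sigma,\qquad u_i\,X_i^T\rho=\lambda\quad(i\in S).$$
Eliminating $\rho$ gives $\nabla G(u)=0$, and eliminating $u$ gives (12). These two equations therefore have isomorphic local algebras. By Lemma 13, the local algebra of $\nabla G$ at $u^*$ has dimension at most $R_S\le R$, so the $R$th power of its maximal ideal is zero. Each $(u_i-u_i^*)^R$ thus lies in the ideal generated by the components of $\nabla G$, which gives
$$\|u-u^*\|^R\le C\|\nabla G(u)\|$$
near $u^*$. This is the first inequality.

Every analytic function satisfies $|G(u)-G(u^*)|\le C'\|u-u^*\|\,\|\nabla G(u)\|$ near $u^*$ (Bochnak and Łojasiewicz, 1971). Combining the two bounds gives
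$$|G(u)-G(u^*)|\le C''\|\nabla G(u)\|^{(R+1)/R},$$
which is the KL inequality with $\theta=R/(R+1)$.

For the two exact schemes in the statement, a KL exponent $\theta\in(\frac12,1)$ implies the rate $O(k^{-(1-\theta)/(2\theta-1)})$ (Kang et al., 2015, following Attouch and Bolte, 2009). Here $(1-\theta)/(2\theta-1)=1/(R-1)$. ∎

### A.9 The proof of Proposition 18

For $x\ge0.9$, let
$$T(x)=x+\frac1x-\frac1{x+1}-c_0,$$
where $c_0$ is chosen so that $T(0.9)=0$. Then $T'=1-b$, where
$$b(x)=\frac1{x^2}-\frac1{(x+1)^2}=\int_0^\infty\tau(1-e^{-\tau})e^{-x\tau}\,d\tau.$$
The function $b$ is completely monotone and $b(0.9)<0.96$. So $T$ is an increasing bijection onto $[0,\infty)$ with an analytic inverse. Define $\zeta$ by
$$\zeta(0)=0,\qquad\zeta'(T(x))=\frac2{x+1}.$$
The derivative $\zeta'$ is positive, strictly decreasing, algebraic and Lipschitz. Since $\zeta'(t)\sim2/t$ at infinity, $\zeta$ is unbounded.

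The function $1/T'=\sum_{j\ge0}b^j$ is completely monotone. If $G$ is completely monotone and $t=T(x)$, then $-\frac{d}{dt}G(x)=-G'(x)/T'(x)$ is again a completely monotone function of $x$. Starting from $G(x)=2/(x+1)$, induction shows that $\zeta'$ is completely monotone in $t$.

**(i)** For $0.9<x<1/0.9$, direct calculation gives
$$T(x)-T(1/x)+\zeta'(T(x))=1,\qquad T(x)+T(1/x)=2\Big(x+\frac1x\Big)-1-2c_0.\tag{14}$$
Take
$$X=\begin{pmatrix}1&-1&0&0\\0&0&1&-1\\1&1&1&1\end{pmatrix},\qquad y=\begin{pmatrix}0\\0\\7.02-4c_0\end{pmatrix}.$$
Let $(x,x')$ range over the smooth closed curve $x+1/x+x'+1/x'=4.01$ in the positive quadrant. Since $0.9+1/0.9>2.01$, both coordinates lie in $(0.9,1/0.9)$. Put
$$w=\big(T(x),\,T(1/x),\,T(x'),\,T(1/x')\big),$$
which has positive entries. The second identity in (14) gives $\sum_iw_i-y_3=-1$. The first then gives
$$\frac{\partial F}{\partial w_1}=(w_1-w_2)-1+\zeta'(w_1)=0.$$
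The other three partial derivatives vanish by symmetry. So the whole curve is critical.

**(ii)** Let $\Gamma$ be a smooth periodic parametrization of this curve, and put $w^{(k)}=\Gamma(\log(k+1))$. This sequence is bounded and does not converge, and its steps are $O(1/k)$.

Each of the two surrogates $Q(\cdot|w^{(k)})$ is convex. On the positive orthant it is a quadratic with a fixed Hessian, and its gradient vanishes at $w^{(k)}$. Therefore $w^{(k)}$ minimizes it, and
$$Q(w^{(k+1)}|w^{(k)})-\min_wQ(w|w^{(k)})=O\big(\|w^{(k+1)}-w^{(k)}\|^2\big)=O(k^{-2}).\qquad∎$$
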